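# A Short Proof of Almost Sure Convergence in Distributed Asynchronous Constrained Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Srivastava and Nedić proved that a projected subgradient algorithm converges almost surely to a common optimal point over a random network with noisy links, private constraint sets and step sizes driven by local clocks. We give a short proof of this result under the same assumptions and for the same step sizes. A symmetry of the update counters shows that asynchrony contributes an error with finite expected sum. An exact penalty in the product space accounts for the private constraints. Convergence then follows from a single descent inequality and Doob's supermartingale theorem. The argument covers both of their convergence theorems for optimization, as well as the one for consensus. It also identifies the limit when the agents update at unequal rates.

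## I. Introduction

Many estimation and learning tasks in networks require agents to minimize a sum of convex functions over an intersection of convex sets, with each agent knowing one function and one set. A basic method alternates averaging with a local projected subgradient step [1]. In a wireless network the exchanges occur at random, as in the gossip [2] and broadcast [3] protocols, the messages are noisy, and there is no shared clock. Srivastava and Nedić [4] proposed an algorithm that tolerates all of these features. Their main result [4, Theorems 3 and 4] is that the iterates of all agents converge almost surely to the same optimal point.

Most of the proof in [4] is spent on two obstacles. First, the step sizes are random and differ among the agents. They are compared with deterministic ones along each sample path, beyond a random time, through the law of the iterated logarithm and an estimate from [5]. Second, the local iterates need not be globally feasible, so their total cost can fall below the optimal value. This is handled by an auxiliary sequence of projections onto the intersection, a bound on the distance to the intersection, a summation along paths of the graph, and a spectral comparison of two Laplacians.

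The closest later analyses that we know assume noiseless links and smooth objectives, and they use similar constructions. Lee and Nedić [6] treat local clocks by estimates valid for sufficiently large times, with separate lemmas for feasibility and disagreement. Kannan, Nedić and Shanbhag [7] study a synchronous method using a projected average, a distance bound and spanning trees.

In this paper we remove each obstacle with one short lemma.

- Given that an agent has made $\Gamma$ updates in $k$ slots, it was active in slot $k$ with probability $\Gamma/k$. This factor cancels the random denominator in the step size error, so only the variance of a binomial variable is needed (Lemma 2). Our estimates hold from the first iteration.
- We evaluate the cost at the local iterates themselves and add a multiple of their distance from consensus. One use of convexity shows that this function is minimized exactly at the optimal consensus points (Lemma 4). No feasible auxiliary sequence, distance bound, path or second Laplacian is needed.

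The two cases treated in [4] then follow from a single theorem. The constant step size bounds of [4] are separate results, which we do not consider.

Several ingredients are borrowed. The Lyapunov approach, the weighted norm (used there for consensus) and the absorption of a linear term by a quadratic one come from [4]. The symmetry in Lemma 2 is the one in the backward martingale proof of the strong law of large numbers [8]. The convex combination in Lemma 4 goes back to Gubin, Polyak and Raik [9]. It is used in [1], [4] to bound distances, whereas we apply it to the objective. Reading a method with two step sizes as a penalty scheme follows Attouch, Czarnecki and Peypouquet [10], and penalties for the consensus constraint appear in [11], [12]. Lemma 1 is a standard stochastic quasi-Fejér argument [13], [14], which we prove for completeness.

Section II describes the algorithms and the assumptions. Section III collects three preliminary lemmas. Section IV treats consensus, Section V proves the main theorem, and Section VI concludes.

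**Notation and Terminology.** A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, $P_Y$ is the projection onto a closed convex set $Y$, and $\mathbf 1\in\mathbb R^m$ is the vector of ones. A square matrix $A$, symmetric or not, is called positive semidefinite if $y'Ay\ge0$ for all $y$. Bold letters such as $\mathbf x=(x_1,\dots,x_m)$ denote stacks of $m$ vectors in $\mathbb R^n$. The consensus subspace and the distance to it are
$$\mathcal C=\{\mathbf 1\otimes z: z\in\mathbb R^n\},\qquad r(\mathbf x)=\|\mathbf x-P_{\mathcal C}[\mathbf x]\|.$$

## II. Network Model, Algorithms and Assumptions

Each agent $i\in\{1,\dots,m\}$ holds a set $X_i\subset\mathbb R^n$ and a function $f_i:\mathbb R^n\to\mathbb R$. We write $X=\bigcap_iX_i$ and $\tilde X=X_1\times\dots\times X_m$, so that $\tilde X\cap\mathcal C=\{\mathbf 1\otimes z:z\in X\}$.

In slot $k\ge1$, agent $i$ gives agent $j\ne i$ a random weight $a_{ij,k}\ge0$, which is positive exactly when $i$ hears from $j$. Define the matrix $W_k$ by
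$$[W_k]_{ij}=-a_{ij,k}\quad(j\ne i),\qquad [W_k]_{ii}=\sum_{j\ne i}a_{ij,k}.$$
Let $\chi_{i,k}=1$ if row $i$ of $W_k$ is nonzero, in which case agent $i$ updates, and let $\chi_{i,k}=0$ otherwise. The local clock of agent $i$ is $\Gamma_{i,k}=\sum_{t=1}^k\chi_{i,t}$, and its step sizes are
$$\alpha_{i,k}=\chi_{i,k}\Gamma_{i,k}^{-\theta_1},\qquad \gamma_{i,k}=\chi_{i,k}\Gamma_{i,k}^{-\theta_2},\qquad \theta_1,\theta_2\in(1/2,1].\tag{1}$$
Any expression with the factor $\chi_{i,k}$ is read as zero when $\chi_{i,k}=0$.

### A. Constrained consensus

The agents seek a common point of $X$, starting from possibly random points $x_{i,0}\in X_i$. With $\xi_{ij,k}$ denoting the noise on the link from $j$ to $i$, let
$$w_{i,k}=\sum_{j}[W_k]_{ij}x_{j,k-1},\qquad \xi_{i,k}=\sum_{j\ne i}[W_k]_{ij}\xi_{ij,k},$$
$$v_{i,k}=x_{i,k-1}-\alpha_{i,k}(w_{i,k}+\xi_{i,k}).$$
The consensus algorithm of [4] is
$$x_{i,k}=P_{X_i}[v_{i,k}].\tag{2}$$

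### B. Distributed optimization

The agents now seek a common point of the set $X^*$ of minimizers of $\sum_if_i$ over $X$. The optimization algorithm of [4] is
$$x_{i,k}=P_{X_i}\big[v_{i,k}-\gamma_{i,k}(d_{i,k}+\epsilon_{i,k})\big],\qquad d_{i,k}\in\partial f_i(v_{i,k}),\tag{3}$$
where $\epsilon_{i,k}$ is the subgradient error. Algorithm (2) is the case $f_i\equiv0$, $\epsilon_{i,k}\equiv0$.

### C. Assumptions and implications

Let $\mathcal F_k$ be the $\sigma$-algebra generated by the history through slot $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1},W_k]$. We set the noise on unused links and the errors of idle agents to zero.

*Assumption 1 (network):*

a) There is a constant $\eta$ such that $a_{ij,k}\le\eta$ for all $i,j,k$.

b) The matrices $W_k$ are identically distributed, and $W_k$ is independent of $\mathcal F_{k-1}$.

c) The matrix $\bar W=\mathbb E[W_k]$ is positive semidefinite, and its null space is spanned by $\mathbf 1$.

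d) Each update probability $p_i=\mathbb E[\chi_{i,k}]$ is positive.

*Assumption 2 (sets and functions):*

a) Each $X_i$ is compact and convex, and $X$ is nonempty.

b) Each $f_i$ is convex on $\mathbb R^n$, with all subgradients of norm at most $C$.

c) The set $X$ contains a closed ball with center $\bar z$ and radius $\delta>0$.

*Assumption 3 (noise):* There are constants $\mu,\nu$ such that, for all $i,j,k$:

a) $\mathbb E_k[\xi_{ij,k}]=0$ and $\mathbb E_k\|\xi_{ij,k}\|^2\le\mu^2$.

b) $\mathbb E[\epsilon_{i,k}\mid\mathcal F_{k-1},W_k,v_{i,k}]=0$ and $\mathbb E_k\|\epsilon_{i,k}\|^2\le\nu^2$.

All of these are assumed in [4]. Assumption 1-b spells out the i.i.d. network model as it is used there, for example in [4, Eq. (15)]. We do not need the further hypothesis of [4] that the noise is independent across links.

We record one implication of Assumption 1-c. If $A$ is positive semidefinite and $A\mathbf 1=0$, then $\mathbf 1$ minimizes $y'Ay$. Hence $(A+A')\mathbf 1=0$, and so
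$$\mathbf 1'A=0.\tag{4}$$
Thus the rows and the columns of $\bar W$ sum to zero, which gives
$$y'\bar Wy=\tfrac12\sum_{i\ne j}|\bar W_{ij}|(y_i-y_j)^2 .$$
If this vanishes, then $[\bar Wy]_i=\sum_{j\ne i}|\bar W_{ij}|(y_i-y_j)=0$ for every $i$, so $y$ is a multiple of $\mathbf 1$. The form therefore has a minimum $\lambda>0$ over the unit vectors orthogonal to $\mathbf 1$. Applying this to each of the $n$ coordinates, we get
$$\sum_{i,j}\bar W_{ij}\,y_i'y_j\ge\lambda\, r(\mathbf y)^2\qquad\text{for all }\mathbf y\in\mathbb R^{mn}.\tag{5}$$

## III. Preliminary Results

We measure the stacked iterate $\mathbf x_k=(x_{1,k},\dots,x_{m,k})\in\tilde X$ in the norm given by
$$\|\mathbf x\|_Q^2=\sum_ip_i^{\theta_1}\|x_i\|^2 .$$
A sequence $\{e_k\}$ is called *negligible* if each $e_k$ is nonnegative and $\mathcal F_{k-1}$-measurable, and $\sum_k\mathbb E[e_k]<\infty$.

The only limit theorem we use is Doob's [8]: a supermartingale bounded below by an integrable random variable converges almost surely to a finite limit.

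**Lemma 1:** Let Assumptions 1 and 2-a hold, and let $\Phi:\tilde X\to[0,\infty)$ be continuous with a nonempty zero set $Z$. Suppose that for each $\mathbf z\in Z$ there is a negligible sequence $\{e_k\}$ such that, for all $k\ge1$,
$$\mathbb E\big[\|\mathbf x_k-\mathbf z\|_Q^2\mid\mathcal F_{k-1}\big]\le\|\mathbf x_{k-1}-\mathbf z\|_Q^2-\frac{\Phi(\mathbf x_{k-1})}{k}+e_k .$$
Then $\mathbf x_k$ converges almost surely to a random point of $Z$.

*Proof:* For $\mathbf z\in Z$, the sequence
$$\|\mathbf x_k-\mathbf z\|_Q^2+\sum_{t=1}^k\frac{\Phi(\mathbf x_{t-1})}{t}-\sum_{t=1}^ke_t$$
is a supermartingale bounded below by the integrable variable $-\sum_{t\ge1}e_t$, so it converges almost surely. It follows that, almost surely, $\sum_t\Phi(\mathbf x_{t-1})/t<\infty$ and $\|\mathbf x_k-\mathbf z\|_Q$ converges.

Fix a sample path on which this holds for every $\mathbf z$ in a countable dense subset of $Z$. By the triangle inequality, $\|\mathbf x_k-\mathbf z\|_Q$ then converges for every $\mathbf z\in Z$. Since $\sum_t1/t=\infty$, we have $\liminf_k\Phi(\mathbf x_k)=0$. By compactness, $\{\mathbf x_k\}$ has a cluster point $\mathbf z\in Z$, and for this point the limit of $\|\mathbf x_k-\mathbf z\|_Q$ must be zero. ∎

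The next lemma allows us to replace the local clock $\Gamma_{i,k}$ by its mean $p_ik$.

**Lemma 2:** Let Assumption 1 hold. For $\theta\in(1/2,1]$, define
$$\Delta_{i,k}(\theta)=\chi_{i,k}\Gamma_{i,k}^{-2\theta}+\chi_{i,k}\big|\Gamma_{i,k}^{-\theta}-(p_ik)^{-\theta}\big| .$$
Then $\sum_k\mathbb E[\Delta_{i,k}(\theta)]<\infty$ for every $i$.

*Proof:* We omit the index $i$. The clock advances by one at each update, so on every sample path
$$\sum_k\chi_k\Gamma_k^{-2\theta}\le\sum_{\ell\ge1}\ell^{-2\theta}<\infty .$$
The variables $\chi_1,\dots,\chi_k$ are i.i.d. with sum $\Gamma_k$, so by symmetry $\mathbb E[\chi_k\mid\Gamma_k]=\Gamma_k/k$. We use in turn the inequality $|t^\theta-1|\le|t-1|$ at $t=pk/\Gamma_k$, this identity, and $\operatorname{Var}(\Gamma_k)\le k$:
$$(pk)^\theta\,\mathbb E\Big[\chi_k\big|\Gamma_k^{-\theta}-(pk)^{-\theta}\big|\Big]\le\mathbb E\Big[\frac{\chi_k}{\Gamma_k}|\Gamma_k-pk|\Big]\le\frac{\mathbb E|\Gamma_k-pk|}{k}\le\frac1{\sqrt k}.$$
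The claim follows because $\sum_kk^{-\theta-1/2}<\infty$. ∎

We now derive the descent inequality for both algorithms. Define
$$F(\mathbf x)=\sum_ip_i^{1+\theta_1-\theta_2}f_i(x_i).$$

**Lemma 3:** Let Assumptions 1, 2-a, 2-b and 3 hold. There is a negligible sequence $\{e_k\}$ such that the iterates of (3) satisfy, for all $\mathbf z\in\tilde X\cap\mathcal C$ and $k\ge1$,
$$\begin{aligned}\mathbb E\big[\|\mathbf x_k-\mathbf z\|_Q^2\mid\mathcal F_{k-1}\big]\le{}&\|\mathbf x_{k-1}-\mathbf z\|_Q^2-\frac{2\lambda}{k^{\theta_1}}\,r(\mathbf x_{k-1})^2\\&-\frac2{k^{\theta_2}}\big[F(\mathbf x_{k-1})-F(\mathbf z)\big]+e_k.\end{aligned}\tag{6}$$

*Proof:* Let $\mathbf z=\mathbf 1\otimes z$. Fix $i$ and $k$, write $x=x_{i,k-1}$, and drop the subscripts $i,k$ from $\alpha,\gamma,\chi,v,w,\xi,d,\epsilon$. By the boundedness assumptions there is a constant $M\ge C$, independent of $i,k,z$, such that
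$$\|x-z\|\le M,\quad\|w\|\le M,\quad\mathbb E_k\|w+\xi\|^2\le M^2,\quad\mathbb E_k\|d+\epsilon\|^2\le M^2 .$$
Since $z\in X_i$ and projections are nonexpansive,
$$\|x_{i,k}-z\|^2\le\|v-z\|^2-2\gamma(d+\epsilon)'(v-z)+\gamma^2\|d+\epsilon\|^2 .$$

The quantities $x,w,\alpha,\gamma$ are determined by $\mathcal F_{k-1}$ and $W_k$. Assumption 3 gives $\mathbb E_k[\xi]=0$ and $\mathbb E_k[\epsilon'(v-z)]=0$. Since $v=x-\alpha(w+\xi)$, $d\in\partial f_i(v)$ and $f_i$ is $M$-Lipschitz, we have
$$\mathbb E_k\|v-z\|^2\le\|x-z\|^2-2\alpha w'(x-z)+M^2\alpha^2,$$
$$\mathbb E_k[(d+\epsilon)'(v-z)]\ge\mathbb E_k[f_i(v)]-f_i(z)\ge f_i(x)-f_i(z)-M^2\alpha .$$
Therefore
$$\mathbb E_k\|x_{i,k}-z\|^2\le\|x-z\|^2-2\alpha w'(x-z)-2\gamma[f_i(x)-f_i(z)]+M^2(\alpha+\gamma)^2 .$$

Both $|w'(x-z)|$ and $|f_i(x)-f_i(z)|$ are at most $M^2$. Replacing $\Gamma_{i,k}$ by $p_ik$ in the two middle terms, and using $(\alpha+\gamma)^2\le2\alpha^2+2\gamma^2$, we obtain
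$$\begin{aligned}\mathbb E_k\|x_{i,k}-z\|^2\le{}&\|x-z\|^2-\frac{2\chi\, w'(x-z)}{(p_ik)^{\theta_1}}-\frac{2\chi\,[f_i(x)-f_i(z)]}{(p_ik)^{\theta_2}}\\&+2M^2\big[\Delta_{i,k}(\theta_1)+\Delta_{i,k}(\theta_2)\big].\end{aligned}\tag{7}$$

An idle agent has $w=0$, so $\chi w=w$. Assumption 1-b and $\bar W\mathbf 1=0$ then give
$$\mathbb E[\chi w\mid\mathcal F_{k-1}]=\sum_j\bar W_{ij}(x_{j,k-1}-z),\qquad\mathbb E[\chi\mid\mathcal F_{k-1}]=p_i .$$
Take the expectation of (7) given $\mathcal F_{k-1}$, multiply by $p_i^{\theta_1}\le1$, and sum over $i$. Applying (5) to $\mathbf y=\mathbf x_{k-1}-\mathbf z$, for which $r(\mathbf y)=r(\mathbf x_{k-1})$, yields (6) with
$$e_k=2M^2\sum_i\mathbb E\big[\Delta_{i,k}(\theta_1)+\Delta_{i,k}(\theta_2)\mid\mathcal F_{k-1}\big].$$
This sequence is negligible by Lemma 2. ∎

## IV. Constrained Consensus

The consensus result [4, Theorem 1] is now immediate.

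**Theorem 1:** Let Assumptions 1, 2-a and 3-a hold, and let $\theta_1\in(1/2,1]$. Then, almost surely, the sequences $\{x_{i,k}\}$ generated by (2) converge to a common random point of $X$.

*Proof:* Lemma 3 holds with $F\equiv0$. Since $k^{-\theta_1}\ge1/k$, Lemma 1 applies with $\Phi=2\lambda r^2$, whose zero set in $\tilde X$ is $\tilde X\cap\mathcal C$. ∎

## V. Distributed Optimization

Let $F^*$ be the minimum of $F$ over $\tilde X\cap\mathcal C$, and let $Z\subset\tilde X\cap\mathcal C$ be the nonempty set of minimizers. For $\mathbf z\in Z$, the term $F(\mathbf x_{k-1})-F(\mathbf z)$ in (6) can be negative away from consensus. We correct its sign by adding a multiple of $r$.

### A. An exact penalty

**Lemma 4:** Let Assumption 2 hold, and fix $\rho>(\max_{\tilde X}F-F^*)/\delta$. Then the function
$$\Phi(\mathbf x)=F(\mathbf x)-F^*+\rho\,r(\mathbf x),\qquad \mathbf x\in\tilde X,$$
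is nonnegative, and its zero set is $Z$.

*Proof:* The claim is clear on $\tilde X\cap\mathcal C$. It remains to show that $\Phi(\mathbf x)>0$ when $\mathbf x\in\tilde X$ and $r=r(\mathbf x)>0$. Put
$$\mathbf y=\mathbf 1\otimes\bar z-\frac\delta r\big(\mathbf x-P_{\mathcal C}[\mathbf x]\big).$$
Every block of $\mathbf y$ is within distance $\delta$ of $\bar z$, so $\mathbf y\in\tilde X$. Moreover,
$$\delta\mathbf x+r\mathbf y=\delta P_{\mathcal C}[\mathbf x]+r\,\mathbf 1\otimes\bar z\in\mathcal C .$$
Hence $(\delta\mathbf x+r\mathbf y)/(\delta+r)\in\tilde X\cap\mathcal C$, and convexity gives $(\delta+r)F^*\le\delta F(\mathbf x)+rF(\mathbf y)$. Thus
$$F(\mathbf x)-F^*\ge-\frac r\delta\big[F(\mathbf y)-F^*\big]>-\rho r .\qquad∎$$

### B. Almost sure convergence

**Theorem 2:** Let Assumptions 1–3 hold, and let $1/2<\theta_1<1$ and $(1+\theta_1)/2<\theta_2\le1$. Then, almost surely, the sequences $\{x_{i,k}\}$ generated by (3) converge to a common random point that minimizes $\sum_ip_i^{1+\theta_1-\theta_2}f_i$ over $X$.

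*Proof:* Let $\mathbf z\in Z$ and $r=r(\mathbf x_{k-1})$. With $\Phi$ as in Lemma 4, we have $F(\mathbf x_{k-1})-F(\mathbf z)=\Phi(\mathbf x_{k-1})-\rho r$. Completing the square gives
$$\frac{2\rho r}{k^{\theta_2}}-\frac{2\lambda r^2}{k^{\theta_1}}\le\frac{\rho^2}{2\lambda k^{2\theta_2-\theta_1}} .$$
Hence (6) implies
$$\mathbb E\big[\|\mathbf x_k-\mathbf z\|_Q^2\mid\mathcal F_{k-1}\big]\le\|\mathbf x_{k-1}-\mathbf z\|_Q^2-\frac{2\Phi(\mathbf x_{k-1})}{k^{\theta_2}}+e_k+\frac{\rho^2}{2\lambda k^{2\theta_2-\theta_1}} .$$
The last two terms form a negligible sequence because $2\theta_2-\theta_1>1$. Since $\Phi\ge0$ and $2k^{-\theta_2}\ge1/k$, Lemma 1 shows that $\mathbf x_k$ converges almost surely to a point of $Z$. ∎

Both cases of the main result of [4] follow.

**Corollary 1 ([4, Theorems 3 and 4]):** Let Assumptions 1–3 hold, let $\theta_1\in(1/2,1)$, and let $P=\operatorname{diag}(p_i^{-\theta_1})$. Suppose that either

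a) $\theta_2=1$ and $P\bar W$ is positive semidefinite, or

b) $(1+\theta_1)/2<\theta_2\le1$ and $p_1=\dots=p_m$.

Then, almost surely, the sequences $\{x_{i,k}\}$ generated by (3) converge to a common random point of $X^*$.

*Proof:* In case b), the objective in Theorem 2 is a positive multiple of $\sum_if_i$.

In case a), relation (4) with $A=P\bar W$ gives $y'\bar W=0$ for $y=P\mathbf 1$. Then $y'\bar Wy=0$, so $y$ is a multiple of $\mathbf 1$, as shown in Section II-C. The $p_i$ are therefore equal, and case b) applies. ∎

When the update probabilities differ, the weights in Theorem 2 can change the limit. Take three agents, and in each slot activate one of the links $\{1,2\}$ and $\{2,3\}$, each with probability $1/2$, with weight $1/2$ in both directions. Then $(p_1,p_2,p_3)=(1/2,1,1/2)$. Let $X_i=[-1,1]$, $f_1(x)=f_3(x)=x$, $f_2(x)=-3x/2$, $\theta_1=3/4$ and $\theta_2=1$. The weighted objective has slope $2^{1/4}-3/2<0$, so the iterates converge to $1$, although $X^*=\{-1\}$.

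## VI. Conclusion

We have derived the almost sure convergence theorems of [4] from one descent inequality. Symmetry of the update indicators controls the local clocks, and an exact penalty controls the infeasibility of the local iterates. The proof also shows that the matrix condition in [4, Theorem 3] forces equal update probabilities. Without that condition the algorithm still converges, but it gives the objective of agent $i$ the weight $p_i^{1+\theta_1-\theta_2}$.
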